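# Sampling Bees Do Not Turn Back: A Short Proof of Convergence to the Ideal Free Distribution

Claude

*Autonomous unpublished manuscript*

Thuijsman, Peleg, Amitai and Shmida (1995) proved that bees using the ε-sampling strategy on two equally shared nectar sources settle in the Ideal Free Distribution, provided that they sample one at a time and judge each sample against their current share. We prove this theorem in a few lines, with no potential function: the inequality that permits one move forbids the next move to go the opposite way. We add two supplements. On two sources the two provisos can be dropped, in the sense that at every sufficiently late stage the distribution is ideal free with probability $1-O(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$, the other parameters being fixed. With the provisos kept, a second short argument covers any finite number of sources.

## 1. Introduction

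Think of a foraging experiment of the following kind:

> A group of $n$ identical bees is offered a yellow patch $Y$ and a blue patch $B$. At every stage the patches yield $y$ and $b$ units of nectar, which the visitors share equally. No bee knows $y$, $b$ or $n$. Now and then a bee tries the other patch, and she settles there if it pays more than she has come to expect.

The ecological prediction is the Ideal Free Distribution (IFD; Fretwell & Lucas, 1969). In this distribution no bee can gain by changing patches, and the numbers at $Y$ and $B$ are, up to rounding, in the ratio $y:b$. The main theorem of Thuijsman *et al.* (1995, Theorem 2.2) says that the bees do reach it, if they sample one at a time and expect exactly their current share.

That paper contains two proofs. One uses a potential made of harmonic sums, of the type introduced by Rosenthal (1973). The other uses the smaller of the two shares as a potential. Both construct a quantity that rises with every move. We show that no such quantity is needed, since it is enough to compare two consecutive moves.

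Section 2 gives the model and the whole proof. Section 3 contains the two supplements, on which that proof does not depend. Section 4 compares the argument with earlier ones.

## 2. The ε-Sampling Strategy

A sampling bee feeds mostly in one patch, which we call her *home*. She keeps a running average of her payoffs, against which she judges her occasional visits elsewhere.

DEFINITION 2.1. *Let $\alpha,\epsilon\in(0,1)$, and let $r(t)$ be a bee's payoff at stage $t$. Her critical level is given by $cl(1)=0$ and*

$$cl(t+1)=\alpha\,cl(t)+(1-\alpha)\,r(t).\tag{1}$$

*At each stage, independently of the past and of the other bees, she samples the other patch with probability $\epsilon$, and otherwise feeds at home. If she samples at stage $t$ and $r(t)>cl(t)$, then the sampled patch becomes her home, and we say that she moves. In all other cases her home is unchanged.*

This is the strategy as Thuijsman *et al.* describe it in words. In particular, going home after a failed sample is not itself a sample.

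Let $y,b>0$. Let $n_Y$ and $n_B$ count the bees whose homes are $Y$ and $B$, with $n_Y+n_B=n$. The assumptions are these:

(i) The bees visiting a patch at a given stage divide its supply equally.

(ii) Nectar does not carry over, so the supplies are $y$ and $b$ at every stage.

(iii) Bees sample one at a time.

(iv) When a bee samples, her critical level is her share at home, $y/n_Y$ or $b/n_B$.

Thuijsman *et al.* introduce (iii) and (iv) as approximations for small $\epsilon$, and their proof uses them as exact. We do the same here, and treat the approximation in Theorem 3.1.

Under these assumptions a bee that samples moves

$$\text{from $Y$ to $B$ iff }\ \frac{y}{n_Y}<\frac{b}{n_B+1},\qquad\text{from $B$ to $Y$ iff }\ \frac{b}{n_B}<\frac{y}{n_Y+1}.\tag{2}$$

The distribution is an *IFD* if no bee can gain by moving, that is, if

$$\frac{y}{n_Y}\ge\frac{b}{n_B+1}\ \text{ when } n_Y>0,\qquad\frac{b}{n_B}\ge\frac{y}{n_Y+1}\ \text{ when } n_B>0.\tag{3}$$

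THEOREM 2.2. *Assume (i)–(iv). From any initial distribution, with probability 1, the population stabilizes in an IFD. All moves have the same direction, so there are at most $n$ of them.*

*Proof.* Suppose that a bee has just moved from $Y$ to $B$, producing the distribution $(n_Y,n_B)$. She moved because $y/(n_Y+1)<b/n_B$. By (2), a move from $B$ to $Y$ would now require the opposite inequality. So the next move, if there is one, is again from $Y$ to $B$. The same holds with the colors exchanged. Hence all moves have the same direction, and there are at most $n$.

Since $\epsilon>0$, with probability 1 every bee samples infinitely often. So once the moves have ceased, every bee samples and declines to move. By (2), this is (3). □

The proof uses no property of the shares $y/k$ and $b/k$, not even that they decrease in $k$. It also allows each bee her own $\alpha$ and $\epsilon$. The bound $n$ is attained if all bees start at $Y$ and $b>ny$.

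To see the proportions in (3), put $x=(n+1)y/(y+b)$, so that $0<x<n+1$. For $k=1,\dots,n$ we have

$$d_k:=\frac{y}{k}-\frac{b}{n+1-k}=\frac{(y+b)(x-k)}{k(n+1-k)}.\tag{4}$$

The two conditions in (3) therefore say that

$$x-1\le n_Y\le x.\tag{5}$$

Thus $n_Y$ differs from $ny/(y+b)$ by less than one bee. For example, with $n=10$, $y=7$ and $b=3$ we have $x=7.7$, and the population ends at $(7,3)$.

## 3. Two Supplements

### SMALL SAMPLING RATES

For a fixed $\epsilon>0$, bees sometimes sample together, and their critical levels lag behind their shares. We now allow for both effects. Fix $n,y,b$ and a common $\alpha$. Let $\gamma$ be the smallest nonzero $|d_k|$, with $\gamma=1$ if there is none. Choose an integer $L\ge1$ with $\alpha^L\max(y,b)<\gamma$. Note that $L$ does not depend on $\epsilon$.

THEOREM 3.1. *Let all bees follow Definition 2.1 on two patches, with the same $\alpha$ and $\epsilon$, and assume only (i) and (ii). Put $\ell=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$. For any initial homes and any $t>n\ell+L$, the homes at the start of stage $t$ form an IFD with probability at least*

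$$1-n^3(L+2)\,\epsilon\,\bigl(1+\log(1/\epsilon)\bigr).$$

*Proof.* Call a sample *clean* if it is the only one at its stage and there were none in the preceding $L$ stages. A bee taking a clean sample has just received her home share $L$ times in a row. All payoffs and critical levels lie in $[0,\max(y,b)]$, so by (1) her critical level is within less than $\gamma$ of that share. The sample's payoff differs from her home share by some $\pm d_k$. She therefore moves if the sample pays more than her home share, and does not move if it pays less. At a tie she may do either.

By (4), clean samples act as follows.

- If $n_Y>x$, a sampler from $Y$ moves and a sampler from $B$ does not. The new value of $n_Y$ still exceeds $x-1$.
- If $n_Y<x-1$, a sampler from $B$ moves and a sampler from $Y$ does not. The new value of $n_Y$ is still below $x$.
- If (5) holds, a move requires a tie, and takes $n_Y$ from one end of $[x-1,x]$ to the other.

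So, while samples are clean, $n_Y$ proceeds in one direction towards $[x-1,x]$, needs at most $n$ moves to enter it, and never leaves it.

Split the $n\ell$ stages before $t$ into $n$ blocks of length $\ell$. Suppose that all samples in these blocks are clean and that every bee samples in every block. Then each block that begins outside (5) contains a move. Hence (5) holds at the start of stage $t$.

The probability that some bee fails to sample in some block is at most $n^2(1-\epsilon)^\ell\le n^2\epsilon$. An unclean sample requires two distinct bee–stage pairs at which sampling occurs. There are $n^2\ell$ choices for the first, and at most $n(L+1)$ for the second. Its probability is thus at most $n^3(L+1)\ell\epsilon^2$. Adding the two bounds and using $\ell\epsilon\le1+\log(1/\epsilon)$ gives the result. □

### MORE THAN TWO PATCHES

Thuijsman *et al.* remark that their results extend to finitely many sources. Let there be $m$ patches, with supplies $y_i>0$ and home counts $n_i$. A sampling bee picks each of the other patches with a fixed positive probability. Under (i)–(iv), a bee from $i$ that samples $j$ moves iff $y_i/n_i<y_j/(n_j+1)$. The distribution is an IFD if this inequality holds for no $i\ne j$ with $n_i>0$.

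THEOREM 3.2. *Assume (i)–(iv) on $m$ patches. From any initial distribution, with probability 1, the population stabilizes in an IFD.*

*Proof.* Give patch $i$ the *seats* $(i,1),\dots,(i,n)$. Seat $(i,k)$ is worth $y_i/k$, and is filled when $n_i\ge k$. Every move empties one seat and fills a seat of strictly greater worth.

Suppose that there are infinitely many moves. Among the seats emptied infinitely often, choose one of greatest worth. The moves that empty it fill some seat of greater worth infinitely often. That seat must then also be emptied infinitely often, a contradiction.

So the moves cease. With probability 1, every bee afterwards samples every other patch and declines to move. Hence the final distribution is an IFD. □

## 4. Discussion and Related Literature

### POTENTIAL FUNCTIONS

The model and the convergence statement of Theorem 2.2 are due to Thuijsman *et al.* (1995). Their first proof computes the increment of

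$$y\sum_{k\le n_Y}1/k+b\sum_{k\le n_B}1/k$$

(cf. Rosenthal, 1973; Monderer & Shapley, 1996). Their second uses $\min\{y/n_Y,b/n_B\}$. It needs conventions for empty patches, and a check, based on decreasing shares, that both new terms exceed the old minimum. The proof in Section 2 has no auxiliary function and no computation, and it gives the bound on the number of moves directly.

The proof of Theorem 3.2 is only a rearrangement of known ideas. The seats are the terms of Rosenthal's sum. Using just their order is the idea behind the rank argument of Ieong *et al.* (2005), and is close to the lexicographic argument of Even-Dar *et al.* (2007).

### IMPROVEMENT PATHS

The closest earlier work concerns congestion games. For identical players on parallel links with monotone costs, best responses are known to stop within $n$ steps; see Fotakis (2010), who extends this to a larger class of networks. The bound in Theorem 2.2 is a case of that result and is not new. The usual argument uses monotonicity to show that a player who has moved stays content throughout all later moves. Ours looks only at the next move.

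Milchtaich (1996) shows that improvement paths are finite for two resources, even with player-specific decreasing payoffs, by excluding cycles. Cheng *et al.* (2004) show that every symmetric game with two strategies has a pure equilibrium. The fact that the latest mover does not wish to return is a familiar step, used for instance by Siialov *et al.* (2026) for weighted players. What we point out is that for identical bees this step is the entire convergence argument, because the latest mover faces the same comparison as every bee in her new patch. So elementary an observation may well be folklore, and we claim no priority for it.

### LIMITS OF THE ARGUMENT

Identical shares are essential to the one-way property. Take $y=b$, with shares proportional to weight, two bees of weight 3 at $Y$, and two of weight 1 at $B$. A heavy bee gains by moving to $B$, after which a light bee gains by moving to $Y$. This variant lies outside Theorem 2.2, and Thuijsman *et al.* treat it with their second potential.

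Seth (2002) reports that ε-sampling did not produce the IFD in his comparison of foraging heuristics. Theorem 3.1 makes a prediction only under (i) and (ii), and only when $\epsilon$ is small for the given $n,y,b$ and $\alpha$.
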